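# On Sharp Information Thresholds for Shallow Planning in MDPs with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that looks less far ahead than its problem requires saves computation but may return a worse policy. Jiang, Singh and Tewari [2016] bounded this loss in terms of, among other things, how fast an MDP mixes and how much its actions differ. We show that the competition between these two effects produces two sharp thresholds.

Consider finite MDPs with a bounded number of actions in which the uniformly random policy has second singular value at most $\lambda<1$, and every action's next-state distribution is within KL divergence $\iota$ of the random policy's. Measure loss per step, starting from the random policy's stationary distribution. If $\iota<\log\frac{2}{1+\lambda}$, truncated lookahead has loss exponentially small in its depth. If $\iota<\log\frac1\lambda$, planning with discount factor $\gamma$ has loss $O(1-\gamma)$, the simulator cost of a fixed accuracy is independent of the horizon, and batch learning from random-policy data needs polynomially many samples under $Q^*$-realizability alone. None of these bounds depends on the number of states.

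Both thresholds are sharp in the worst case when at least $1+4/\lambda^2$ actions are allowed. From the first threshold on, no fixed lookahead depth guarantees a small loss. Above the second, every planner or learner needs a number of samples exponential in the horizon.

## 1 Introduction

In a large Markov Decision Process (MDP), the cost of lookahead can grow exponentially with the horizon. Planners therefore resort to *shallow planning*: they cut the search at a fixed depth, or they lower the discount factor. One would like to know which MDPs tolerate this.

Jiang, Singh and Tewari [2016] showed that the loss is small when the optimal value varies little across states. They bounded this variation by the diameter and by the mixing time of the optimized policy. They also showed that the loss shrinks when different actions have similar next-state distributions.

These conditions leave a gap. In sparse MDPs the diameter and the mixing times typically grow with the number of states. Moreover, fast mixing of the optimized policy is close to the conclusion one wants. An environment may forget its past quickly under random behavior while a purposeful agent, by accumulating many small nudges, makes it remember. How much influence does an agent need in order to do this?

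We answer this question in terms of two parameters that involve neither the rewards nor any optimized policy. The first, $\lambda$, is the contraction factor of the random policy. The second, $\iota$, bounds the information that one action puts into the next state. In the worst case over MDPs with these parameters there are three regimes. Theorem 1 gives the precise statement, and $H$ denotes the specified horizon.

| | $0<\iota<\log\frac2{1+\lambda}$ | $\log\frac2{1+\lambda}\le\iota<\log\frac1\lambda$ | $\iota>\log\frac1\lambda$ |
|---|---|---|---|
| Loss of depth-$h$ lookahead | $e^{-\Omega(h)}$ | $\Theta(1)$ | $\Theta(1)$ |
| Loss of discount factor $\gamma$ | $\Theta(1-\gamma)$ | $\Theta(1-\gamma)$ | $\Theta(1)$ |
| Simulator calls per step, fixed small loss | $O(1)$ | $O(1)$ | $e^{\Omega(H)}$ |
| Batch samples, given $Q^*\in\mathcal F$ | polynomial | polynomial | $e^{\Omega(H)}$ |

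Loss is measured per step from the random policy's stationary distribution. The number of actions is fixed, and is at least $1+4/\lambda^2$ in the last column.

The positive results reach well beyond small perturbations. Actions may change transition probabilities by a relative amount $\sqrt{1-\lambda}$, where a perturbation argument in operator norm allows order $1-\lambda$. The table also shows that depth and discount factor, which are often treated as equivalent, have different thresholds.

## 2 Planning Setting & Notation

An MDP $M=\langle S,A,P,R,\gamma_e\rangle$ has finite state and action sets, rewards $R:S\times A\to[0,1]$, and an evaluation discount factor $\gamma_e\in[0,1)$. Its horizon is $H=1/(1-\gamma_e)$. We write $P_a$ and $P^\pi$ for the transition matrices of an action and of a stationary policy. Under discount $\gamma$, the value of $\pi$ is $V^\pi_\gamma$, the optimal value is $V^*_\gamma$, and $\pi^*_\gamma$ is any optimal policy. The symbols $V^*$, $Q^*$, $\pi^*$ and the Bellman optimality operator $T$ refer to $\gamma_e$.

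Let $P_0=|A|^{-1}\sum_aP_a$ be the matrix of the uniformly random policy. We assume that it is irreducible, with stationary distribution $\mu$. Expectations $\mathbb E f$, inner products and norms $\|f\|_p$ of functions on $S$ are taken under $\mu$. A stochastic matrix $K$ is *admissible* if each row $K(\cdot|s)$ is a mixture of the distributions $P(\cdot|s,a)$, $a\in A$. Logarithms are natural.

The **loss** of a policy is
$$\mathrm{Loss}(\pi)=(1-\gamma_e)\,\mathbb E\big[V^*-V^\pi_{\gamma_e}\big]\in[0,1].$$
Jiang, Singh and Tewari use the worst starting state instead, and Theorem 2 also gives a bound for that version. With $G^\pi(s)=V^*(s)-Q^*(s,\pi(s))\ge0$, the performance difference identity reads
$$\mathrm{Loss}(\pi)=(1-\gamma_e)\sum_{t\ge0}\gamma_e^t\,\mu(P^\pi)^tG^\pi. \tag{1}$$

We study two shallow planners. The first plays $\pi^*_\gamma$ for some $\gamma\le\gamma_e$. The second, *depth-$h$ lookahead*, plays a stationary policy $\pi_h$ that is greedy for $R(\cdot,a)+\gamma_eP_aT^{h-1}0$.

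A *simulator* answers a query $(s,a)$ with $R(s,a)$ and a draw from $P(\cdot|s,a)$. A *batch learner* receives independent tuples $(s,a,R(s,a),s')$ with $s\sim\mu$, $a$ uniform and $s'\sim P(\cdot|s,a)$. It also receives a finite class $\mathcal F$ of functions $S\times A\to[0,H]$ that contains $Q^*$.

## 3 Parameters that Determine the Thresholds

### 3.1 Forgetting Factor & Action Information

**Definition 1** (Forgetting factor). $\lambda(M)=\max\{\|P_0f\|_2:\ \mathbb Ef=0,\ \|f\|_2\le1\}$.

**Definition 2** (Action information). $\iota(M)=\max_{s,a}\mathrm{KL}\big(P(\cdot|s,a)\,\|\,P_0(\cdot|s)\big)$.

Reversibility of $P_0$ is not assumed. Action information is an entropic counterpart of the action variation of Jiang, Singh and Tewari.

Let $\mathcal M(\lambda,\iota,k)$ be the class of MDPs with $\lambda(M)\le\lambda$, $\iota(M)\le\iota$ and at most $k$ actions. The number of states, the rewards and $\gamma_e$ are unrestricted. Put
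$$\iota_1=\log\frac2{1+\lambda},\qquad \iota_2=\log\frac1\lambda .$$

**Theorem 1** (Two thresholds). *Fix $\lambda\in(0,1)$, $\iota>0$ and $k\ge2$. Suprema are over $\mathcal M(\lambda,\iota,k)$. Constants and degrees of polynomials depend only on $\lambda,\iota,k$. For the statements with $\iota\ge\iota_2$ in (b) and (c), assume $k\ge1+4/\lambda^2$.*

*(a) If $\iota<\iota_1$, then $\sup\mathrm{Loss}(\pi_h)=O(\theta^h)$ for some $\theta<1$. If $\iota\ge\iota_1$, then $\sup\mathrm{Loss}(\pi_h)\ge(1-\lambda)/8$ for every $h\ge1$.*

*(b) Restrict the supremum to $\gamma_e\ge\gamma$. If $\iota<\iota_2$, then $\sup\mathrm{Loss}(\pi^*_\gamma)=\Theta(1-\gamma)$. If $\iota\ge\iota_2$, then $\sup\mathrm{Loss}(\pi^*_\gamma)\ge1/4$ for every $\gamma<1$.*

*(c) If $\iota<\iota_2$, loss $\epsilon$ is attainable with a number of simulator calls per step that is independent of $H$ and $|S|$. A batch learner attains it with probability $1-\delta$ from $\mathrm{poly}(H/\epsilon)\log(2|\mathcal F|/\delta)$ samples. If $\iota>\iota_2$, both tasks require $e^{\Omega(H)}$ samples in the worst case for some constant $\epsilon>0$, even when $\log|\mathcal F|=O(H)$ and $\delta=1/2$.*

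Part (a) is Theorem 3 with Claim 4. Part (b) is Theorem 2 with Claims 1 and 2. Part (c) is Corollary 2 and Theorem 4 with Claim 3.

### 3.2 Bounding the Effect of One Controlled Step

For $p>2$ define
$$\alpha=\frac p{p-1},\qquad\beta=\frac p{p-2},\qquad j=\beta k^{\beta-1}\iota,\qquad\Lambda(m)=\lambda+(1-\lambda)m .$$
As $p\to\infty$ we have $j\to\iota$. So whenever $\iota$ is below one of the thresholds, we can fix $p=p(\lambda,\iota,k)$ such that $j$ is below it too. All upper bounds below concern an arbitrary $M\in\mathcal M(\lambda,\iota,k)$, and all rest on the following inequality.

**Lemma 1.** *Let $K$ be admissible and let $f,g\ge0$ satisfy $\|f\|_2=\|g\|_2=1$. Then*
$$\big\langle f^{2/\alpha},Kg^{2/p}\big\rangle^p\le e^{2j}\,\Lambda\big((\mathbb Ef)^2\big)\,\Lambda\big((\mathbb Eg)^2\big).$$
*For $K=P_0$ the factor $e^{2j}$ can be dropped.*

*Proof.* Draw $s\sim\mu$ and $s'\sim P_0(\cdot|s)$, and let $L=K(s'|s)/P_0(s'|s)$. Then $0\le L\le k$ and $\mathbb E[L|s]=1$. Convexity of KL divergence gives $\mathbb E[L\log L|s]\le\iota$.

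The functions $x^\beta-1-\beta(x-1)$ and $x\log x-x+1$ vanish at $x=1$, as do their first derivatives. The ratio of their second derivatives is $\beta(\beta-1)x^{\beta-1}$. So on $[0,k]$ the first is at most $\beta(\beta-1)k^{\beta-1}$ times the second, and
$$\mathbb E[L^\beta|s]\le1+(\beta-1)j\le e^{(\beta-1)j}.$$

Since $2/p+1/\beta=1$, Hölder's inequality gives
$$\big\langle f^{2/\alpha},Kg^{2/p}\big\rangle=\mathbb E\Big[\big(f(s)g(s')\big)^{2/p}\big(f(s)^2L^\beta\big)^{1/\beta}\Big]\le\langle f,P_0g\rangle^{2/p}\,e^{2j/p}.$$
If $K=P_0$, then $L=1$ and the last factor is absent. Finally, Definition 1 and the Cauchy–Schwarz inequality give
$$\langle f,P_0g\rangle\le\mathbb Ef\,\mathbb Eg+\lambda\sqrt{\mathrm{Var}f\;\mathrm{Var}g}\le\sqrt{\Lambda((\mathbb Ef)^2)\,\Lambda((\mathbb Eg)^2)}.\qquad\square$$

**Corollary 1.** *Let $K$ be admissible, let $u\ge0$ vanish outside a set of measure at most $m$, and let $\mu(B)\le m'$. Then*
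$$\|1_B\,Ku\|_p\le\big(e^{2j}\Lambda(m)\Lambda(m')\big)^{1/p}\|u\|_p .$$
*For $K=P_0$ the factor $e^{2j}$ can be dropped.*

*Proof.* Normalize $\|u\|_p=1$. By duality, the left side is the supremum of $\langle w,Ku\rangle$ over $w\ge0$ supported on $B$ with $\|w\|_\alpha=1$. Apply Lemma 1 to $f=w^{\alpha/2}$ and $g=u^{p/2}$. By Cauchy–Schwarz, $(\mathbb Ef)^2\le m'$ and $(\mathbb Eg)^2\le m$. □

The corollary explains both thresholds. The condition $e^j\Lambda(0)<1$, that is $j<\iota_2$, prevents an agent from remaining in a rare set. The condition $e^j\Lambda(1/2)<1$, that is $j<\iota_1$, prevents it from preserving even one bit.

### 3.3 The Random Policy Covers Every Policy

For $j<\iota_2$ define
$$C=\frac{1-\lambda}{e^{-j}-\lambda}\ge1,\qquad\text{so that}\qquad\Lambda(1/C)=e^{-j}.$$

**Proposition 1.** *Suppose $j<\iota_2$. For all $t\ge0$, all admissible $K_1,\dots,K_t$ and all $u\ge0$,*
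$$\mu K_1\cdots K_t\,u\le C\|u\|_p .$$

*Proof.* Let $\nu$ be a distribution and $K$ an admissible matrix. Let $w$ and $w'$ be the densities of $\nu$ and $\nu K$ with respect to $\mu$. Put $X=\mathbb Ew^\alpha$ and $X'=\mathbb E(w')^\alpha=\langle w,K(w')^{\alpha-1}\rangle$.

Apply Lemma 1 to $f=(w^\alpha/X)^{1/2}$ and $g=((w')^\alpha/X')^{1/2}$. Since $\alpha/2\le1$, Jensen's inequality gives $(\mathbb Ef)^2\le1/X$ and $(\mathbb Eg)^2\le1/X'$. Since $\alpha/p=\alpha-1$, the inner product in the lemma equals $(X'/X)^{1/\alpha}$. Therefore
$$\frac{(X')^{p-1}}{\Lambda(1/X')}\le e^{2j}X^{p-1}\Lambda(1/X).$$
The left side is strictly increasing in $X'$, the right side is increasing in $X$, and the two agree at $X=X'=C$. Hence $X\le C$ implies $X'\le C$.

For $\nu=\mu$ we have $X=1$. By induction, the density of $\mu K_1\cdots K_t$ has $\alpha$-norm at most $C^{1/\alpha}\le C$. Hölder's inequality completes the proof. □

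## 4 Planning with a Smaller Discount Factor

Let $\kappa_\gamma=\max V^*_\gamma-\min V^*_\gamma$ be the value-function variation of Jiang, Singh and Tewari, and let $\mu_{\min}=\min_s\mu(s)$.

**Theorem 2.** *Suppose $j<\iota_2$, and put $\tau=pC/(1-\lambda)$. Let $\gamma\le\gamma_e$ and $\eta\ge0$. Every stationary, possibly randomized, policy $\pi$ with $V^\pi_\gamma\ge V^*_\gamma-\eta$ at all states satisfies*
$$\mathrm{Loss}(\pi)\le2C\tau(\gamma_e-\gamma)+\eta(1-\gamma).$$
*Moreover, $\kappa_\gamma\le2e\tau\big(1+p^{-1}\log(1/\mu_{\min})\big)$.*

By Theorem 1 of Jiang, Singh and Tewari, the per-step loss of $\pi^*_\gamma$ from the worst starting state is at most $(\gamma_e-\gamma)\kappa_\gamma$. The worst start thus costs only a factor logarithmic in $1/\mu_{\min}$. The optimal policy itself need not mix at all.

*Proof.* Write $V=V^*_\gamma$ and $K=P^{\pi^*_\gamma}$. The Bellman equation and $0\le V\le1/(1-\gamma)$ give
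$$P_0V-1\le V\le KV+1. \tag{2}$$
Let $m=1/(2C)$, and choose a quantile $c$ with $\mu(V>c)\le m$ and $\mu(V<c)\le1-m$. Both $e^j\Lambda(m)$ and $\Lambda(1-m)$ are at most $1-(1-\lambda)/(2C)$. Their $(2/p)$-th powers are therefore at most $1-1/\tau$.

Fix $c'\ge c$, and let $B=\{V>c'\}$ and $u=(V-c')_+$. By (2), $u\le1_B(1+Ku)$. Corollary 1 gives $\|u\|_p\le\mu(B)^{1/p}+(1-1/\tau)\|u\|_p$. For $c'\le c$, the same argument applies to $(c'-V)_+$, with $P_0$ in place of $K$ and $1-m$ in place of $m$. Hence
$$\begin{aligned}\|(V-c')_+\|_p&\le\tau\,\mu(V>c')^{1/p}&&(c'\ge c),\\ \|(c'-V)_+\|_p&\le\tau\,\mu(V<c')^{1/p}&&(c'\le c).\end{aligned}\tag{3}$$

Take $c'=c$ and apply Proposition 1. For every stationary policy $\pi'$ and every $t$ we get $|\mu(P^{\pi'})^tV-c|\le C\tau$. Now use the identity from the proof of Theorem 1 of Jiang, Singh and Tewari:
$$V^{\pi'}_{\gamma_e}=V^{\pi'}_\gamma+(\gamma_e-\gamma)\sum_{t\ge1}\gamma_e^{t-1}(P^{\pi'})^tV^{\pi'}_\gamma .$$
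Since $V^{\pi^*}_\gamma\le V$ and $V^\pi_\gamma\ge V-\eta$, it yields
$$\mathbb EV^*\le\mathbb EV+(\gamma_e-\gamma)H(c+C\tau),$$
$$\mathbb EV^\pi_{\gamma_e}\ge\mathbb EV-\eta+(\gamma_e-\gamma)H(c-C\tau-\eta).$$
Subtracting and dividing by $H$ proves the loss bound.

By (3) and Markov's inequality, $\mu(V>c'+e\tau)\le e^{-p}\mu(V>c')$ for all $c'\ge c$. After $\lceil p^{-1}\log(1/\mu_{\min})\rceil$ iterations the upper tail has measure less than $\mu_{\min}$, so it is empty. The lower tail is handled in the same way, which bounds $\kappa_\gamma$. □

**Corollary 2.** *For fixed $\lambda$, $k$ and $\iota<\iota_2$, loss $\epsilon\le1/2$ is attainable with $\exp\big(O(\epsilon^{-1}\log^2(1/\epsilon))\big)$ simulator calls per step.*

*Proof.* Sparse sampling [Kearns et al., 2002, Theorem 1] implements a stationary randomized policy with $V^\pi_\gamma\ge V^*_\gamma-\eta$ at all states. With $H'=1/(1-\gamma)$, it uses $(kH'/\eta)^{O(H'\log(H'/\eta))}$ calls per step. Apply Theorem 2 with $\eta=\epsilon/2$ and $\gamma=\min\{\gamma_e,\,1-\epsilon/(4C\tau)\}$. □

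**Worst case tightness.** The rate in Theorem 2 is optimal, and the guarantee fails exactly at $\iota_2$. Beyond $\iota_2$, no algorithm avoids an exponential cost.

**Claim 1.** *If $\iota>0$ and $k\ge2$, then $\sup\mathrm{Loss}(\pi^*_\gamma)\ge\frac14\min\{1,\sqrt\iota\}(1-\gamma)$.*

**Claim 2.** *If $\iota\ge\iota_2$ and $k\ge1+4/\lambda^2$, then $\sup\mathrm{Loss}(\pi^*_\gamma)\ge1/4$ for every $\gamma<1$.*

**Claim 3.** *Let $\iota>\iota_2$ and $k\ge1+4/\lambda^2$. There is $\epsilon_0>0$ such that, for all large $H$, the class $\mathcal M(\lambda,\iota,k)$ contains a family of $e^{O(H)}$ MDPs of horizon $H$ with the following property. Attaining expected loss at most $\epsilon_0$ on every member requires $e^{\Omega(H)}$ simulator calls per step. Returning a policy of loss at most $\epsilon_0$ with probability $1/2$ on every member requires $e^{\Omega(H)}$ batch samples. Both statements hold even if the algorithm knows the family.*

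The claims are proved in Appendices A.1–A.4. Claims 2 and 3 use a walk on a tree that drifts toward the root, where $\iota_2$ is exactly the information needed to cancel the drift.

## 5 Planning with Truncated Lookahead

Below the first threshold, every sequence of decision rules forgets the initial state exponentially fast. To prove this we track the product of the two one-sided deviations of a function from a fixed level.

**Proposition 2.** *Suppose $j<\iota_1$, and put $\theta=\big(e^j(1+\lambda)/2\big)^{2/p}<1$. For all admissible $K_1,\dots,K_t$ and all $u:S\to[0,1]$,*
$$\min_{c\in\mathbb R}\|K_1\cdots K_tu-c\|_p\le\theta^t .$$

*Proof.* Define $\Phi_c(v)=\|(v-c)_+\|_p\,\|(c-v)_+\|_p$. Fix $v$, $c$ and an admissible $K$. Let $m_+,m_-$ be the measures of $\{v>c\}$ and $\{v<c\}$, and define $m'_+,m'_-$ in the same way from $Kv$.

We have $(Kv-c)_+\le1_{\{Kv>c\}}K(v-c)_+$, and likewise on the other side. Two applications of Corollary 1 give
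$$\Phi_c(Kv)\le\big(e^{4j}\Lambda(m_+)\Lambda(m_-)\Lambda(m'_+)\Lambda(m'_-)\big)^{1/p}\Phi_c(v).$$
Since $m_++m_-\le1$ and $\Lambda$ is affine and increasing, $\Lambda(m_+)\Lambda(m_-)\le\Lambda(1/2)^2$. The same holds for $m'_\pm$. Thus $\Phi_c(Kv)\le\theta^2\Phi_c(v)$.

As $\Phi_c(u)\le1/4$, the function $v=K_1\cdots K_tu$ has $\Phi_c(v)\le\theta^{2t}/4$ for every $c$. By continuity, some $c$ makes the two factors of $\Phi_c(v)$ equal. Each is then at most $\theta^t/2$. □

In particular, under any Markov policy, the time-$t$ distributions from any two starting states are within total variation distance $2\mu_{\min}^{-1/p}\theta^t$.

**Theorem 3.** *If $j<\iota_1$, then $\mathrm{Loss}(\pi_h)\le4\theta^{h-1}/(1-\theta)$ for every $h\ge1$.*

*Proof.* For any $U,U'$, the number $(TU-TU')(s)$ lies between the minimum and the maximum over $a$ of $\gamma_eP_a(U-U')(s)$. So $TU-TU'=\gamma_eK(U-U')$ for some admissible $K$. Writing $R^{\pi^*}(s)=R(s,\pi^*(s))$ and iterating, we get
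$$W:=V^*-T^{h-1}0=\gamma_e^{h-1}\sum_{t\ge0}\gamma_e^t\,K_1\cdots K_{h-1}(P^{\pi^*})^tR^{\pi^*}.$$
Applying Proposition 2 to each term gives a constant $c$ with $\|W-c\|_p\le\theta^{h-1}/(1-\theta)$. Since $\pi_h$ is greedy,
$$G^{\pi_h}\le\gamma_e(P^{\pi^*}-P^{\pi_h})W\le P^{\pi^*}|W-c|+P^{\pi_h}|W-c| .$$
Equation (1) and Proposition 1 now give $\mathrm{Loss}(\pi_h)\le2C\|W-c\|_p$. Finally, $j<\iota_1$ implies $C\le2$. □

**Worst case tightness.** At $\iota_1$ an agent can sustain a cycle of period two. The truncated values then oscillate with the depth.

**Claim 4.** *For every $\lambda\in(0,1)$ and $h\ge1$, some two-state MDP in $\mathcal M(\lambda,\iota_1,2)$ has $\mathrm{Loss}(\pi_h)\ge(1-\lambda)/8$.*

The proof is in Appendix A.5.

## 6 Learning with Only Realizability

In general, coverage of all policies together with $Q^*\in\mathcal F$ does not make batch learning possible with polynomially many samples [Foster et al., 2022]. Our parameters give more than coverage, because they survive every aggregation of the state space.

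**Lemma 2.** *Partition $S$ into cells and define $\bar P(B'|B,a)=\sum_{s\in B}\mu(s|B)P(B'|s,a)$. The aggregated dynamics have random-policy stationary distribution $B\mapsto\mu(B)$, forgetting factor at most $\lambda(M)$, and action information at most $\iota(M)$.*

*Proof.* The aggregated random policy acts on cellwise constant functions as $P_0$ followed by conditional expectation given the cell. Conditional expectation preserves means and does not increase the $2$-norm, which proves the first two statements. The third follows from joint convexity of KL divergence and the data processing inequality. □

**Theorem 4.** *Suppose $j<\iota_2$ and $\epsilon,\delta\in(0,1)$. There is a batch learner that, with probability at least $1-\delta$, returns a policy of loss at most $\epsilon$ from*
$$k^{O(1)}(2CH/\epsilon)^{O(p^2)}\log(2|\mathcal F|/\delta)$$
*samples.*

The learner is a variant of the tournament of Xie and Jiang [2021]. It partitions states rather than state-action pairs, so that Lemma 2 applies. Like theirs, it enumerates $\mathcal F$.

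*Proof.* Set
$$\eta=\frac1{6C}\Big(\frac\epsilon{CH}\Big)^p,\qquad N=k^2(H/\eta+1)^2,\qquad\xi=\frac{\eta^p}{2N(3H)^{p-1}} .$$
For $f\in\mathcal F$, let $v_f=\max_af(\cdot,a)$ and fix a greedy policy $\pi_f$. For each pair $f,g\in\mathcal F$, partition $S$ by the value of $(\lfloor v_f/\eta\rfloor,\lfloor v_g/\eta\rfloor,\pi_f,\pi_g)$. There are at most $N$ cells. For a cell $B$ define
$$b_f(B,a)=\mathbb E\big[1_B\big(R(\cdot,a)+\gamma_eP_av_f-v_f\big)\big].$$

*The test.* Estimate $b_f(B,a)$ by the sample mean $\hat b_f(B,a)$ of
$$|A|\,1\{s_i\in B,\ a_i=a\}\big(r_i+\gamma_ev_f(s'_i)-v_f(s_i)\big)\in[-kH,kH].$$
Use $\lceil2k^2H^2\xi^{-2}\log(2kN|\mathcal F|^2/\delta)\rceil$ samples, which is within the stated bound. By Hoeffding's inequality, all estimates are within $\xi$ of their means with probability at least $1-\delta$. Assume this event.

Say that $f$ *passes* if $\hat b_f(B,a)\le\xi$ and $\hat b_f(B,\pi_f(B))\ge-\xi$ for all $g$, $B$ and $a$. By the Bellman equation, $Q^*$ passes. The learner returns $\pi_f$ for any $f$ that passes.

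*Analysis.* Let $f$ pass, and take the partition for $g=Q^*$. Put $G=G^{\pi_f}$ and $W=v_f-V^*$, and let bars denote $\mu$-averages over cells. Then $|W-\bar W|\le2\eta$. Hence
$$Y(B,a):=\gamma_e(\bar P_a\bar W)(B)-\bar W(B)$$
is within $2\eta$ of $(b_f-b_g)(B,a)/\mu(B)$.

We have $b_g(B,\pi_g(B))=0$ and $b_g(B,\pi_f(B))=-\mu(B)\bar G(B)$. Also $|Y|\le2H$ and $\bar G\le H$. Since $f$ passes, it follows that
$$Y(B,\pi_g(B))\le\Delta(B),\qquad Y(B,\pi_f(B))\ge\bar G(B)-\Delta(B),$$
where $\Delta(B)=2\eta+\min\{2\xi/\mu(B),\,3H\}$. By the choice of $\xi$,
$$\|\Delta\|_p\le2\eta+\big(2\xi N(3H)^{p-1}\big)^{1/p}=3\eta .$$

Run either $\pi_f$ or $\pi_g$ in the aggregated dynamics, starting from $\mu$. In both cases the expected discounted sum of $Y$ telescopes to $-\mathbb E\bar W$. Subtract the two sums, and keep only the time-zero term of the nonnegative $\bar G$. Bound the terms in $\Delta$ by Proposition 1, which applies by Lemma 2. This gives
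$$\mathbb EG\le2CH\|\Delta\|_p\le6CH\eta .$$
In the original MDP, Equation (1), Proposition 1 and $0\le G\le H$ give
$$\mathrm{Loss}(\pi_f)\le C\|G\|_p\le CH(6C\eta)^{1/p}=\epsilon.\qquad\square$$

The matching lower bound is Claim 3, with $\mathcal F$ the set of optimal $Q$-functions of the family.

## 7 Illustrations

Write $\mathrm{kl}(y,x)$ for the KL divergence between Bernoulli distributions with means $y$ and $x$.

**Tilted transitions.** Suppose $|P(s'|s,a)-P_0(s'|s)|\le\delta P_0(s'|s)$ for all $s,a,s'$. KL divergence is at most $\chi^2$ divergence, so $\iota(M)\le\delta^2$. Since $\iota_2>1-\lambda$, Theorems 2 and 4 apply whenever $\delta\le\sqrt{1-\lambda}$. Since $\iota_1>(1-\lambda)/2$, Theorem 3 applies whenever $\delta\le\sqrt{(1-\lambda)/2}$.

**Slippery navigation.** Take a $d$-regular non-bipartite Ramanujan graph with $d\ge3$ [Lubotzky et al., 1988] and arbitrary rewards. An action names a neighbor. The agent moves there with probability $y\ge1/d$, and otherwise moves to a uniformly random other neighbor.

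Here $P_0$ is the simple random walk, so we may take $\lambda=2\sqrt{d-1}/d$. Then $\iota(M)=\mathrm{kl}(y,1/d)$ and $\iota_2=\mathrm{kl}(1/2,1/d)$. Theorems 2 and 4 therefore cover every $y<1/2$. For $y>1/2$ the agent can drift toward any vertex it chooses.

In this family the diameter and the mixing time of every policy are $\Omega(\log|S|)$ for fixed $d$. The largest ratio $P(s'|s,a)/\mu(s')$ is at least $|S|/d$. Bounds in terms of these quantities deteriorate as the graph grows, while our bounds on loss and sample size do not.

## 8 Related Work

The loss from a reduced discount factor was studied by Petrik and Scherrer [2009] and Jiang et al. [2015] for approximate planning, and by Jiang, Singh and Tewari [2016] for exact planning. Lefebvre and Durand [2024] carry the structural parameters of the last paper over to partial observability. Reductions from average reward to discounting likewise depend on the span of the optimal value [Zurek and Chen, 2024], which is usually assumed to be bounded or is bounded through a diameter or a mixing time. Theorem 2 derives such a bound from the random policy and a one-step condition. Laidlaw et al. [2023] also explain easy instances through the random policy, using a quantity that depends on the rewards.

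Error propagation in weighted norms under coverage assumptions is due to Munos [2007]. Xie and Jiang [2021] obtained batch learning from realizability alone, assuming a bound on $P(s'|s,a)/\mu(s')$. The pairwise partitions in Theorem 4, and the principle of transferring coverage to the aggregated model, are theirs. Jia et al. [2024] show that coverage of aggregated models governs policy evaluation under realizability. We supply a condition for it that allows sparse transitions on arbitrarily large state spaces, and we locate where that condition breaks down.

Comparing an entropy rate with a spectral quantity goes back to Donsker and Varadhan [1975]. The closest such result we know is by Birrell and Rey-Bellet [2020], who bound the bias of time averages using the relative entropy rate and a Poincaré constant. That bound already involves the ratio of information to spectral gap. For the indicator of a set it does not vanish with the measure of the set, as the bound of Proposition 1 does. The function $\Lambda$ is familiar from confinement bounds for expander walks [Alon et al., 1995].

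Controlled walks on graphs were studied by Azar et al. [1996]. Doron et al. [2023] analyze adversarial walks on lossless expanders through norms of order slightly above one, a device that Proposition 1 shares. Olesker-Taylor et al. [2024] show that a regular expander keeps a spectral gap when adjacent edge weights differ by a factor of at most $1+\mathrm{gap}/32$. Proposition 2 allows nonreversible, time-dependent changes of order $\sqrt{1-\lambda}$.

The failure of receding-horizon control on periodic orbits is known [Müller and Grüne, 2016]. Claim 4 shows that it begins exactly at $\iota_1$. The information an action carries about the next state also underlies empowerment [Klyubin et al., 2005]. To our knowledge, neither threshold of Theorem 1 has been established before.

## 9 Conclusions

In the worst case over MDPs with a given forgetting factor and enough actions, a lower discount factor is safe exactly when each action carries less than $\log(1/\lambda)$ nats. The same value separates horizon-independent from exponential planning cost, and polynomial from exponential batch learning under realizability. Truncated lookahead needs the stricter bound $\log\frac2{1+\lambda}$, below which it converges exponentially fast.

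Several questions remain. Our hypothesis bounds the action information at every state, so it excludes MDPs with even a few decisive choices. We have not determined the sample cost at $\iota=\iota_2$, and the degree in Theorem 4 grows as $\iota$ approaches that value. We also do not know whether the simulator cost in Corollary 2 can be made polynomial in $1/\epsilon$.

## A Proofs

We use repeatedly that, for a fixed policy in a finite MDP, $(1-\gamma_e)V^\pi_{\gamma_e}$ tends to the average reward as $\gamma_e\to1$.

### A.1 Proof of Claim 1

Let $\delta=\frac12\min\{1,\sqrt\iota\}$ and $S=\{0,1\}$. From either state, the actions $\pm$ lead to state 1 with probability $1/2\pm\delta$. Then $\lambda(M)=0$ and $\iota(M)\le4\delta^2\le\iota$. Put $R(s,+)=s/2$ and $R(s,-)=s/2+\delta(1+\gamma)/2$.

The optimal values of the two states differ by $1/2$. Under $\gamma$, action $+$ gains $\gamma\delta$ in continuation value, which is less than the bonus for action $-$. So $\pi^*_\gamma$ always plays $-$. Its average reward is lower than that of always playing $+$ by $\delta(1-\gamma)/2$. Let $\gamma_e\to1$. □

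### A.2 The Tree Dynamics

Take a rooted tree of depth $D\ge1$ in which nodes of equal depth have equally many children. To *descend* is to move to a uniformly random child, or to stay if at a leaf. To *ascend* is to move to the parent, or to stay if at the root.

Define $x<1/2$ by $4x(1-x)=\lambda^2$, so that $\mathrm{kl}(1/2,x)=\iota_2$. Fix $y\in[1/2,1-x]$ and put $z=x-(y-x)/(k-1)$. Since $k-1\ge4/\lambda^2$ and $x>\lambda^2/4$, we have $0<z<x$.

The action *push* descends with probability $y$. Each of the other $k-1$ actions, called *rest*, descends with probability $z$. Otherwise the agent ascends. The random policy thus descends with probability $x$.

**Lemma 3.** *These dynamics have $\iota(M)=\mathrm{kl}(y,x)$ and $\lambda(M)\le\lambda$.*

*Proof.* Push has divergence $\mathrm{kl}(y,x)\ge\iota_2$. For rest, use $(y-x)^2\le1-\lambda^2\le2\iota_2$ to get
$$\mathrm{kl}(z,x)\le\frac{(z-x)^2}{x(1-x)}\le\frac{8\iota_2}{(k-1)^2\lambda^2}\le\iota_2 .$$

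The chain $P_0$ is reversible. Its stationary distribution is uniform within levels, and level $i$ has mass proportional to $(x/(1-x))^i$. The functions of depth alone form an invariant subspace. So does their orthogonal complement, the functions with mean zero on every level.

For a function $f$ of depth, let $d_i=f(i)-f(i-1)$ for $1\le i\le D$, and $d_0=d_{D+1}=0$. The increments of $P_0f$ are $xd_{i+1}+(1-x)d_{i-1}$. This tridiagonal Toeplitz map has eigenvalues $\lambda\cos(\pi r/(D+1))$ for $r=1,\dots,D$. Hence every nonconstant eigenfunction in this subspace has eigenvalue at most $\lambda$ in absolute value.

For $f$ in the complement, let $n_i$ and $n'_i$ be the $L^2(\mu)$ norms of the restrictions of $f$ and $P_0f$ to level $i$. Then $n_0=n'_0=0$. Jensen's inequality and the triangle inequality give
$$n'_i\le\tfrac\lambda2(n_{i-1}+n_{i+1})\quad(1\le i<D),\qquad n'_D\le\tfrac\lambda2n_{D-1}+xn_D .$$
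Since $x\le\lambda/2$, the right sides define a symmetric nonnegative matrix with row sums at most $\lambda$. Thus $\|P_0f\|_2\le\lambda\|f\|_2$. □

### A.3 Proof of Claim 2

Let the tree be a path of depth $4n$, and let $y=1/2$. By Lemma 3 the MDP is in the class. At depths greater than $2n$, every action pays 1. At all other depths, rest pays $1/4$ and push pays 0. Always pushing has a uniform stationary distribution, so its average reward tends to $1/2$ as $n\to\infty$.

Fix $\gamma$. From depth at most $n$, resting forever earns at least $\frac1{4(1-\gamma)}$. Any policy that pushes first earns at most $\frac\gamma{4(1-\gamma)}+\frac{\gamma^n}{1-\gamma}$. So for large $n$, the policy $\pi^*_\gamma$ rests at all these depths.

No action descends with probability above $1/2$, so the stationary probabilities of $\pi^*_\gamma$ are nonincreasing in depth. They shrink by the factor $z/(1-z)<1$ at each of the first $n$ levels. The average reward of $\pi^*_\gamma$ is therefore at most $1/4+2n(z/(1-z))^n$. Let $\gamma_e\to1$ and then $n\to\infty$. □

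### A.4 Proof of Claim 3

Choose $y\in(1/2,1-x]$ with $\mathrm{kl}(y,x)\le\iota$. Put $\rho=(1-y)/y<1$, and fix an integer $b$ with $2\rho^b<1$. Let $D=bn$. Internal nodes whose depth is a multiple of $b$ have two children, and the other internal nodes have one. For each of the $2^n$ leaves $\ell$, let $M_\ell$ pay 1 at $\ell$ and 0 elsewhere. By Lemma 3, each $M_\ell$ is in the class.

*The optimal value is large.* Consider the policy that pushes on the path from the root to $\ell$ and rests elsewhere. By induction from the leaves, a node off the path reaches its parent in expected time at most $\sigma=1/(1-2z)$.

Let $t_i$ be the expected time from the path node at depth $i$ to the next path node, with $t_{-1}=0$. Conditioning on the first step gives
$$t_i=\frac1y+\rho t_{i-1}\quad\text{(one child)},\qquad t_i\le\frac2y+\sigma+2\rho t_{i-1}\quad\text{(two children)}.$$
The multipliers of $t_{i-1}$ over any $b$ consecutive levels have product $2\rho^b<1$. Hence $t_i\le t_*$ for a constant $t_*\ge\sigma$ that does not depend on $n$.

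The policy reaches $\ell$ from any state in expected time at most $2Dt_*$, and returns to it in expected time at most $1+t_*$. Take $n=\lfloor H/(4bt_*)\rfloor$, so that $2Dt_*\le H/2$. Jensen's inequality, applied to each visit time, gives at every state
$$(1-\gamma_e)V^*\ge\frac{(1-\gamma_e)\,\gamma_e^{2Dt_*}}{1-\gamma_e^{1+t_*}}\ge\frac1{2(1+t_*)}=:2\epsilon_0 .$$

*The rewarding leaf is hard to find.* Let an agent, with arbitrary memory, make at most $N$ simulator queries before each action. A batch learner with $N$ samples, followed by execution of its policy, is a special case. Draw $\ell$ uniformly, and couple the run in $M_\ell$ with a run in which all rewards are zero. The runs agree until the agent first queries or visits $\ell$.

Up to time $t$, the zero-reward run queries or visits at most $(N+1)(t+1)$ states, and it is independent of $\ell$. Hence $\Pr(s_t=\ell)\le(N+1)(t+1)2^{-n}$. Averaged over $\ell$, the agent's expected discounted return times $1-\gamma_e$ is at most $(N+1)H2^{-n}$.

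Either guarantee in the claim forces this quantity to be at least $\epsilon_0/2$. Therefore $N+1\ge\epsilon_02^{n-1}/H=e^{\Omega(H)}$. □

### A.5 Proof of Claim 4

Let $S=\{0,1\}$. The action *swap* always changes the state. The action *slip* changes it with probability $\lambda$. The nontrivial eigenvalue of the symmetric matrix $P_0$ is $-\lambda$.

Swap has divergence $\iota_1$. Slip has divergence $\iota_1+\lambda\log\lambda+(1-\lambda)\log(1+\lambda)$, which is at most $\iota_1$ by concavity of the logarithm. So the MDP is in $\mathcal M(\lambda,\iota_1,2)$. Put
$$R(s,\text{swap})=s,\qquad R(0,\text{slip})=\tfrac14(1-\lambda),\qquad R(1,\text{slip})=1-\tfrac34(1-\lambda).$$

Let $U_t$ be the undiscounted $t$-step optimal value, and let $d_t=U_t(1)-U_t(0)-\frac12$. With continuation value $U_t$, the advantage of slip over swap is $(1-\lambda)(-d_t-\frac14)$ at state 0 and $(1-\lambda)(d_t-\frac14)$ at state 1. Therefore
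$$d_{t+1}=-d_t+(1-\lambda)\big[(d_t-\tfrac14)_+-(-d_t-\tfrac14)_+\big].$$
From $d_0=-\frac12$ we get $d_t=(-1)^{t+1}(1+\lambda^t)/4$, so $|d_t|>\frac14$ for all $t$.

Undiscounted depth-$h$ lookahead thus strictly prefers slip at one state and swap at the other. By continuity, $\pi_h$ does the same for all $\gamma_e$ close enough to 1. Either such policy has average reward $\frac{1+3\lambda}{4(1+\lambda)}$, while always swapping earns $\frac12$. The difference is $\frac{1-\lambda}{4(1+\lambda)}>\frac{1-\lambda}8$, so the claim holds for $\gamma_e$ close enough to 1. □
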